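\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Score}{\operatorname{Score}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Dopt}{D_{opt}}
\newcommand{\Aopt}{\Delta_{opt}}

\title{Greedy Decision Trees on Product Spaces:\\ A Counterexample and a Short Proof of the Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The top-down greedy heuristic grows a decision tree by repeatedly querying a most influential variable. Soltani Moakhar et al.\ (ICML, 2026) state that, under every product distribution, it reaches error $\epsilon$ with at most $\exp(\Aopt\Dopt\log(e/\epsilon))$ leaves, where $\Dopt$ and $\Aopt$ are the depth and average depth of a tree for the target. We show that their theorem is \textbf{false as stated}, so it has no proof at full strength. There are targets with $\Aopt\le2$ on which the heuristic builds $2^{\Omega(\Dopt^2)}$ leaves, while the theorem allows only $2^{O(\Dopt)}$. The published proof assumes that restricting the target cannot increase its average depth. We give a short, self-contained proof of the bound in which the exponent uses the largest average depth of a subfunction instead. This recovers the published bound, constants included, whenever that assumption holds. The proof has two short lemmas and one telescoping sum, and it also gives the unconditional bound $\exp(\Aopt^2/(4\epsilon^2))$.
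\end{abstract}

\section{Introduction}

Decision trees are usually learned greedily, one split at a time. How large the resulting tree can be has been studied in \cite{KM} (JCSS'99), \cite{BLT} (ITCS'20), \cite{BLTagnostic} (ICML'20), \cite{BLMT} (ICML'22) and \cite{SGBH} (ICML'26). The last of these papers treats arbitrary Boolean targets under arbitrary product distributions. We correct its main theorem and simplify the proof.

\subsection{The Greedy Heuristic and the Published Bound}

Fix a product distribution $\mu$ on $\{0,1\}^n$ and a target $f:\{0,1\}^n\to\{\pm1\}$. Write $x^{(i)}$ for $x$ with coordinate $i$ drawn afresh from its marginal, and let
\[
\Inf_i(f)=\Pr_{x\sim\mu}[f(x)\ne f(x^{(i)})].
\]
The heuristic \textit{BuildTopDownDT} of Blanc, Lange and Tan \cite{BLT} scores each leaf by its probability times the largest influence of its subfunction. It keeps making the best-scoring split until the error is at most $\epsilon$.

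Suppose that a tree $T_{opt}$ of depth $\Dopt\ge1$ and average depth $\Aopt$ computes $f$. Theorem~1.1 of \cite{SGBH} asserts that the output has size at most
\begin{equation}\label{eq:claim}
\max\left(\left(\frac{e\,\Aopt}{\epsilon\Dopt}\right)^{\Aopt\Dopt},\ e^{\Aopt\Dopt}\right).
\end{equation}
Let $\Delta(f_l)$ be the least average depth of a tree for the subfunction $f_l$ at a leaf $l$. The proofs of Lemmas~4.4 and~4.5 of \cite{SGBH} use the inequality
\begin{equation}\label{eq:assumption}
\Delta(f_l)\le\Aopt\qquad\text{for every leaf $l$ that arises in the run.}
\end{equation}
This can fail, because a leaf of small probability may lie in a region where $T_{opt}$ is deep.

\subsection{Our Contributions}

We first show that no other argument can establish \eqref{eq:claim}.

\begin{theorem}[Counterexample]\label{thm:counter}
For every integer $h\ge1$ there are a product distribution and a function $f$, computed by a tree with $\Dopt=9h+1$ and $\Aopt\le2$, on which BuildTopDownDT with $\epsilon=1/(144h)$ returns at least $2^{h^2-1}$ leaves, however ties are broken. For $h\ge127$ this exceeds \eqref{eq:claim}.
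\end{theorem}

The tree for $f$ has minimum size, and a variant refutes \eqref{eq:claim} under the uniform distribution (Appendix~\ref{app:more}). Our main result repairs the bound by changing one parameter in the exponent.

\begin{theorem}[Main Result]\label{thm:main}
Let $\mu$ be any product distribution, let $f$ be computed by a tree of depth $\Dopt\ge1$ and average depth $\Aopt$, and let $\epsilon>0$. Let $\Lambda$ satisfy $\Delta(f_l)\le\Lambda$ for every leaf $l$ that arises in the run; the choice $\Lambda=\Dopt$ is always valid. Then BuildTopDownDT returns an $\epsilon$-approximation of $f$ of size at most
\[
\max\left(\left(\frac{e\,\Aopt}{2\epsilon\Dopt}\right)^{\Lambda\Dopt},\ e^{\Lambda\Dopt}\right).
\]
In particular, the bound \eqref{eq:claim} holds whenever \eqref{eq:assumption} does.
\end{theorem}

Average depth alone also controls the size, with a worse dependence on $\epsilon$.

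\begin{theorem}[Average Depth Alone]\label{thm:avg}
Under any product distribution, if $f$ is computed by a tree of average depth $\Aopt$, then for every $\epsilon>0$ BuildTopDownDT returns a tree of size at most $\exp(\Aopt^2/(4\epsilon^2))$.
\end{theorem}

On the family of Theorem~\ref{thm:counter} both upper bounds are $2^{O(h^2)}$, so there they are tight up to a constant factor in the exponent.

\paragraph{What is simpler.}
The argument of \cite{SGBH} has seven lemmas and two auxiliary ones, one of which is the cited OSSS inequality \cite{OSSS}. Ours has two lemmas, including a proof of the form of OSSS that we need. The saving comes from measuring the leaves of the tree and the edges of the cube by the same least-squares impurity.
\begin{itemize}
\item A split deletes edges, so the drop in the potential needs no computation.
\item Both upper bounds on the potential come from one inequality, evaluated at two constants. This replaces a level-by-level variance decomposition.
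\item We never compare the error with the potential, so the induction on the dimension in \cite[Lemma~4.1]{SGBH} is not needed.
\item One telescoping sum replaces two score bounds and two separately analyzed phases.
\end{itemize}

\subsection{Broader Context}

Size-$s$ trees can be learned in time $n^{O(\log s)}$ under any distribution \cite{EH}, and in almost polynomial time with queries under the uniform distribution \cite{BLQT}. Those algorithms search over many candidate splits. Our upper and lower bounds concern only the greedy rule.

\section{Related Works}

\paragraph{Influence-based splitting.}
Blanc, Lange and Tan \cite{BLT} proved the bound $s^{O(\log(s/\epsilon)\log(1/\epsilon))}$ for size-$s$ targets under the uniform distribution. The cost potential, the fact that it falls by the score, and the use of OSSS to bound the score are theirs. Both \cite{SGBH} and this paper rely on these ideas. We know of no other proof or correction of the theorem of \cite{SGBH}.

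\paragraph{Influence inequalities.}
Lemma~\ref{lem:osss} and its hybrid proof are due to O'Donnell, Saks, Schramm and Servedio \cite{OSSS}; other short proofs appear in \cite{Lee,JZ}. Influence in \cite[Theorem~1.1]{OSSS} is twice the influence defined above. That factor is dropped in \cite{SGBH}. We keep it, and win it back in Lemma~\ref{lem:cost}. That lemma is a product-space form of the familiar bound on total influence by sensitivity times variance; see \cite[Lemma~4.4]{lifting} for a uniform-distribution relative.

\paragraph{Impurity-based splitting.}
Bounding error by impurity and adding up progress of order $1/j$ go back to Kearns and Mansour \cite{KM}. Exponents proportional to $1/\epsilon^2$ were obtained for impurity-based heuristics on monotone targets in \cite{BLTagnostic,BLMT}, by a convexity step like the one in our proof of Theorem~\ref{thm:avg}.

\paragraph{Lower bounds.}
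The $s^{\tilde\Omega(\log s)}$ lower bound of \cite{BLT} makes the variables at the ends of branches more influential than those that select the branch. We borrow this mechanism. Biased selectors shorten its analysis, and an added gate that rarely opens makes the average depth constant.

\section{Preliminaries}

\paragraph{Setting.}
As in the main theorem of \cite{SGBH}, probabilities and influences are computed exactly. The size of a tree is its number of leaves. A \emph{bare tree} $T^\circ$ has unlabeled leaves, and its error is that of the labeling by majority values of $f$ under $\mu$.

\paragraph{Notation.}
We identify a leaf $l$ with the subcube of inputs that reach it. For a subcube $l$, let $p_l=\mu(l)$, let $f_l$ be the restriction of $f$, and let $\mu_l$ be the product distribution on $l$ that draws the free coordinates as $\mu$ does. Influences and average depths for $f_l$ refer to $\mu_l$, and
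\[
\Score(l)=p_l\max_i\Inf_i(f_l).
\]
Let $d(x)\le\Dopt$ be the number of queries $T_{opt}$ makes on $x$, so that $\Aopt=\mathbb E_\mu\, d(x)$. Running $T_{opt}$ inside $l$ shows that $\Delta(f_l)\le\mathbb E_{\mu_l}d(x)$. Hence the leaves of any bare tree satisfy
\begin{equation}\label{eq:weighted}
\Delta(f_l)\le\Dopt\qquad\text{and}\qquad\sum_l p_l\,\Delta(f_l)\le\Aopt .
\end{equation}

\paragraph{Impurity.}
Let $A$ be a subcube whose points with $f=1$ and $f=-1$ have $\mu$-masses $a$ and $b$. Its weighted Gini impurity is
\begin{equation}\label{eq:gini}
G(A)=\frac12\min_{c\in\mathbb R}\sum_{x\in A}\mu(x)(f(x)-c)^2
=\frac{2ab}{a+b}
=\mu(A)\Pr_{x,y\sim\mu_A}[f(x)\ne f(y)].
\end{equation}
Here $x,y$ are independent, the minimum is attained at $c=(a-b)/(a+b)$, and $G(A)=0$ if $\mu(A)=0$. Put $G(T^\circ)=\sum_l G(l)$, summed over the leaves. Since $G(A)\ge\min(a,b)$, the error of $T^\circ$ is at most $G(T^\circ)$.

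\paragraph{Cost.}
An \emph{edge in direction $i$} is a subcube $E$ whose only free coordinate is $i$. Given the other coordinates, $x$ and $x^{(i)}$ are independent samples from such an edge. So by \eqref{eq:gini},
\begin{equation}\label{eq:edges}
p_l\Inf_i(f_l)=\sum_{E\subseteq l\text{ in direction }i}G(E).
\end{equation}
Define $\cost(T^\circ)$ as the sum of $G(E)$ over all edges that lie inside a leaf of $T^\circ$. Splitting $l$ on variable $i$ removes exactly the edges in \eqref{eq:edges} from this sum. Thus \emph{each greedy split lowers the cost by the score of the split leaf}.

\section{Main Theoretical Results}

We recall the algorithm, discuss the scope of Theorem~\ref{thm:main}, and then prove the three theorems.

\subsection{The Top-Down Greedy Algorithm}

\textit{BuildTopDownDT}$(f,\epsilon)$ \cite{BLT} proceeds as follows, breaking ties arbitrarily.
\begin{enumerate}
\item Let $T^\circ$ consist of one leaf.
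\item While the error of $T^\circ$ exceeds $\epsilon$, take a leaf $l$ of maximum score and split it on a variable maximizing $\Inf_i(f_l)$.
\item Output $T^\circ$ with majority labels.
\end{enumerate}

\subsection{Scope of the Corrected Guarantee}

Both worked examples of \cite{SGBH} satisfy \eqref{eq:assumption}, so their stated bounds stand. For a full binary tree, $\Aopt=\Dopt$ under every $\mu$, and \eqref{eq:weighted} applies. Under the uniform distribution, a path tree with $m$ queries has average depth $2-2^{1-m}$, and its restrictions are path trees with no more queries.

More generally, if $T_{opt}$ has size $s$ and depth $O(\log s)$, then $\Lambda=\Dopt$ gives the bound $s^{O(\log s\cdot\log(e/\epsilon))}$ for $\epsilon\le 1$ under every product distribution.

\subsection{Proof of the Main Theorem}

The first lemma bounds the cost by the impurity, and the second bounds the impurity by the score.

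\begin{lemma}[Cost vs.\ Impurity]\label{lem:cost}
Every bare tree satisfies $\cost(T^\circ)\le\Aopt/2$ and $\cost(T^\circ)\le\Dopt\,G(T^\circ)$.
\end{lemma}

\begin{proof}
An edge on which $f$ is constant has impurity zero. A point $x$ lies on at most $d(x)$ other edges, since flipping a bit that $T_{opt}$ does not read on $x$ preserves $f(x)$. Fix a leaf $l$, and use the same constant $c$ in \eqref{eq:gini} for all nonconstant edges in $l$:
\[
\sum_{E\subseteq l}G(E)\le\frac12\sum_{x\in l}d(x)\,\mu(x)\,(f(x)-c)^2 .
\]
For $c=0$ the right side is $\frac12\sum_{x\in l}d(x)\mu(x)$. For the $c$ that attains $G(l)$ it is at most $\Dopt\,G(l)$. Sum each bound over the leaves.
\end{proof}

\begin{lemma}[Impurity vs.\ Score, from \cite{OSSS}]\label{lem:osss}
Every leaf satisfies $G(l)\le\Delta(f_l)\Score(l)$.
\end{lemma}

\begin{proof}
Let $T$ compute $f_l$ with average depth $\Delta(f_l)$, repeating no variable on a path. Draw $x,y\sim\mu_l$ independently. For a node $v$ of $T$, let the hybrid $z^v$ be $x$ with the coordinates queried strictly above $v$ overwritten by those of $y$.

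Whether $x$ reaches $v$ depends only on the overwritten coordinates of $x$. So, given that $x$ reaches $v$, the hybrid $z^v$ has law $\mu_l$, and passing to a child of $v$ re-randomizes the coordinate queried at $v$. That step changes the value of $f$ with conditional probability at most $\max_i\Inf_i(f_l)$.

Along the path of $x$, the first hybrid is $x$. The last one, $z$, has law $\mu_l$ whichever leaf of $T$ is reached, so it is independent of $f(x)$. A union bound over the steps gives
\[
\Pr[f(x)\ne f(y)]=\Pr[f(x)\ne f(z)]
\le\sum_{v\text{ internal}}\Pr[x\text{ reaches }v]\,\max_i\Inf_i(f_l)
=\Delta(f_l)\max_i\Inf_i(f_l).
\]
Multiply by $p_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the run reaches $N$ leaves. Let $C_j$, $G_j$ and $s_j$ be the cost, the impurity and the maximum score of its tree with $j$ leaves. For $j<N$ the error exceeds $\epsilon$, so the two lemmas give
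\[
\max(\epsilon,\ C_j/\Dopt)\ \le\ G_j\ \le\ j\Lambda s_j\ =\ j\Lambda\,(C_j-C_{j+1}).
\]
The function $t\mapsto1/\max(\epsilon,t/\Dopt)$ is nonincreasing, and $\Aopt/2\ge C_1\ge\dots\ge C_N\ge0$. Therefore
\[
\ln N\le\sum_{j<N}\frac1j
\le\Lambda\sum_{j<N}\frac{C_j-C_{j+1}}{\max(\epsilon,C_j/\Dopt)}
\le\Lambda\int_0^{\Aopt/2}\frac{dt}{\max(\epsilon,t/\Dopt)}
\le\Lambda\Dopt\left(1+\ln^+\frac{\Aopt}{2\epsilon\Dopt}\right),
\]
where $\ln^+=\max(\ln,0)$. So the run stops within the stated size, and by the stopping rule its output has error at most $\epsilon$.
\end{proof}

\subsection{Proof of the Average-Depth Bound}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Keep the notation above, and consider the tree with $j<N$ leaves. Each leaf has $G(l)\le p_l/2$ by \eqref{eq:gini}, and $G(l)\le\Delta(f_l)s_j$ by Lemma~\ref{lem:osss}. By Cauchy--Schwarz and \eqref{eq:weighted},
\[
\frac{\epsilon^2}{j}\le\frac{G_j^2}{j}\le\sum_l G(l)^2\le\frac{s_j}{2}\sum_l p_l\,\Delta(f_l)\le\frac{\Aopt}{2}\,(C_j-C_{j+1}).
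\]
Summing over $j<N$ and using $C_1\le\Aopt/2$ gives $\epsilon^2\ln N\le\Aopt^2/4$.
\end{proof}

\subsection{Proof That the Published Bound Fails}\label{sec:counter}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We use the following independent bits:
\begin{itemize}
\item a \emph{gate} $w$, equal to $1$ with probability $\gamma=1/(9h)$;
\item \emph{selectors} $u_1,\dots,u_{8h}$, each equal to $1$ with probability $q=1/(16h)$;
\item $h^2$ uniform \emph{data bits} $y$, arranged in $h$ blocks of $h$ bits.
\end{itemize}
Let $\chi_b(y)$ be $+1$ if block $b$ has even parity, and $-1$ otherwise. For $u\ne0$, let $I$ be the least index with $u_I=1$. Define
\[
g(u,y)=\begin{cases}(-1)^I\chi_{\lceil I/8\rceil}(y)&u\ne0,\\ +1&u=0,\end{cases}
\qquad\qquad
f(w,u,y)=\begin{cases}g(u,y)&w=1,\\ -1&w=0.\end{cases}
\]
The tree $T_{opt}$ reads $w$. If $w=1$, it reads the selectors in order, and on finding a $1$ it reads the indicated block. Thus $\Dopt=9h+1$ and $\Aopt\le1+9h\gamma=2$. Note that $\epsilon=\gamma/16$. Since $(1-q)^{8h}>1-8hq=1/2$, we have
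\begin{equation}\label{eq:first}
\Pr[g=1]\ge\Pr[u=0]>\tfrac12
\qquad\text{and}\qquad
\Pr[I=i]>\tfrac q2\quad(1\le i\le8h).
\end{equation}

\emph{Step 1: the gate is queried first.}
Its influence on $f$ is $2\gamma(1-\gamma)\Pr[g=1]>\gamma/2$. Any other bit matters only when $w=1$, and re-randomizing changes it with probability at most $1/2$. So its influence is at most $\gamma/2$.

\emph{Step 2: below $w=1$, all data bits are queried before any selector.}
Consider a node that fixes $w=1$, any set of data bits, and no selector. A free data bit of block $b$ has influence
\[
\tfrac12\Pr\bigl[\lceil I/8\rceil=b\bigr]>\tfrac12\cdot8\cdot\tfrac q2=2q .
\]
Re-randomizing a selector changes it with probability $2q(1-q)$, so its influence is less than $2q$. Hence, while a data bit is free, such a node can only be split on a data bit.

\emph{Step 3: the output is large.}
Call $y$ \emph{exhausted} if the output tree reads every data bit on the input $(1,0,y)$. Distinct exhausted $y$ lead to distinct leaves.

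If $y$ is not exhausted, then by Steps 1 and 2 this path reads no selector. The tree therefore gives the same label to $(1,u,y)$ for all $u$. For each $t=1,\dots,4h$, the events $I=2t-1$ and $I=2t$ select the same block and give opposite values of $f$, so the label is wrong on one of them. By \eqref{eq:first}, the error conditioned on $w=1$ and this $y$ is at least $4h\cdot q/2=1/8$. Consequently
\[
\frac{\gamma}{16}=\epsilon\ \ge\ \frac\gamma8\,\Pr[y\text{ is not exhausted}].
\]
At least half of all $y$ are exhausted, so there are at least $2^{h^2-1}$ leaves.

\emph{Comparison with \eqref{eq:claim}.}
Since $\epsilon\Dopt>1/16$, both bases in \eqref{eq:claim} are less than $32e<2^7$. The exponent is at most $18h+2$. So \eqref{eq:claim} is at most $2^{126h+14}$, which is less than $2^{h^2-1}$ for $h\ge127$.
\end{proof}

For large $h$, assumption \eqref{eq:assumption} fails here right after the first split. At the leaf $w=1$ we have $u\ne0$ with probability more than $1/4$, and any tree for $g$ must then read a whole block. Hence $\Delta(g)>h/4$.

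\section{Algorithmic Implications}

An implementation that estimates scores from samples may only find a leaf and variable whose value \eqref{eq:edges} is at least $\alpha$ times the maximum. Then $C_j-C_{j+1}\ge\alpha s_j$, and the same proofs give the bounds of Theorems~\ref{thm:main} and~\ref{thm:avg} raised to the power $1/\alpha$.

With $\alpha=1/4$, this proves the robust bound \cite[Theorem~5.1]{SGBH} under \eqref{eq:assumption}. Without \eqref{eq:assumption} that theorem also fails: it covers exact greedy splitting, and its bound is $2^{O(h)}$ on our example.

\section{Conclusion}

Giving edges and leaves a common impurity reduces the analysis of the greedy heuristic on product spaces to two lemmas and a telescoping sum. The exponent $\Aopt\Dopt$ is valid when the subfunctions met in the run have average depth at most $\Aopt$. In general the logarithm of the size can be of order $\Dopt^2$, even when $\Aopt\le2$.

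\section{Limitations}

Theorem~\ref{thm:main} is not the published statement. Its exponent is larger when \eqref{eq:assumption} fails, and some such loss is forced. Theorem~\ref{thm:counter} rules out even $\exp(O(\Aopt\Dopt\log(e/\epsilon)))$, which is $2^{O(h\log h)}$ on that family. We have not re-examined the sample complexity analysis of \cite{SGBH}.

\section{Future Direction}

It is asked in \cite{SGBH} whether $\Aopt\Dopt$ can be lowered to $\Aopt+\Dopt$ or to $\max(\Aopt,\Dopt)$. Theorem~\ref{thm:counter} shows that it cannot. In our example $\Lambda$ is of order $\Dopt$. We do not know whether the exponent of Theorem~\ref{thm:main} is tight when $\Lambda$ is much smaller than $\Dopt$.

\appendix

\section{Further Properties of the Counterexample}\label{app:more}

The three theorems do not depend on this appendix. It shows that \eqref{eq:claim} cannot be rescued by requiring $T_{opt}$ to be optimal or $\mu$ to be uniform.

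\subsection{Optimal Trees}

The tree of Section~\ref{sec:counter} has $8h\,2^h+2$ leaves, and no tree for $f$ has fewer. To see this, let $u^i=0^{i-1}1^{8h-i+1}$. For $z\in\{0,1\}^h$, let $\bar z$ be the data string with every block equal to $z$, and fix $z_0$ of odd parity. Consider the $8h\,2^h+2$ inputs
\[
(0,0,\bar z_0),\qquad(1,0,\bar z_0),\qquad(1,u^i,\bar z)\quad(1\le i\le8h,\ z\in\{0,1\}^h).
\]
Two inputs cannot share a leaf if they differ in a bit whose flip changes $f$ at one of them. Every pair above has such a bit:
\begin{itemize}
\item The bit $w$ separates the first input from all the others.
\item The bit $u_{8h}$ separates the second input from those of the third kind.
\item For $(1,u^i,\bar z)$ and $(1,u^{i'},\bar z')$ with $i<i'$, take $u_i$. Flipping it turns $u^i$ into $u^{i+1}$, which reverses the sign.
\item If $i=i'$ and $z\ne z'$, take a bit of block $\lceil i/8\rceil$ on which the inputs differ.
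\end{itemize}

Moreover, the logarithm of \eqref{eq:claim} is $\Aopt\Dopt\bigl(1+\ln^+(\Aopt/(\epsilon\Dopt))\bigr)$, which is nondecreasing in both parameters. So the bound also fails if $\Aopt$ and $\Dopt$ are read as minima over all trees for $f$.

\subsection{The Uniform Distribution}

Let $h$ be a power of two, and put $L=\log_2(16h)$, $M=8hL+h$ and $k=\lceil\log_2M\rceil$. Replace each selector by the AND of $L$ new uniform bits, and the gate by the AND of $k$ new uniform bits. Set $\gamma=2^{-k}$ and $\epsilon=\gamma/16$. The selectors keep their law, so \eqref{eq:first} still holds.

Reading each AND until its first zero gives a tree with $\Dopt=k+M$ and $\Aopt\le2+\gamma M\le3$. As $\epsilon\Dopt>1/32$, the bound \eqref{eq:claim} is $2^{O(h\log h)}$.

For Step 1, consider a node where $t\ge1$ gate bits are free, the other gate bits equal $1$, and nothing else is fixed. A free gate bit has influence $2^{-t}\Pr[g=1]>2^{-t-1}$, and every other bit has influence at most $2^{-t-1}$. So the gate bits come first. For Step 2, a bit of a selector has influence at most $\frac12\cdot2^{-(L-1)}=q$, while a free data bit still has influence more than $2q$. Step 3 is unchanged. The output therefore has at least $2^{h^2-1}$ leaves, which exceeds \eqref{eq:claim} for large $h$.

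Here $\Aopt^2/\epsilon=O(h\log h)$. So the exponent in Theorem~\ref{thm:avg} cannot be lowered to $O(\Aopt^2/\epsilon)$, the exponent of the learning time stated in \cite[Theorem~10]{BLT}, even for the uniform distribution.

\end{document}
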